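\documentclass[10pt,reqno]{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\al}{\mathfrak{a}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
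\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cost}{Cost}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\allowdisplaybreaks

\title[Symmetry Breaking by the Differential Operator]{Symmetry Breaking by the Differential Operator: \\ Physics-Informed Training Can Be Exponentially Faster than Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The infinite differential neural tangent kernel (DNTK) of a physics-informed neural network (PINN) is invariant when the orthogonal group acts on points and differential operators together. In this work, we show that the subgroup fixing the operator can decide the cost of training at finite width. We consider a family of uniformly elliptic problems on the unit ball of $\R^d$ that share one solution of frequency $\kappa\ge d^2$. The cost is $\kappa^{\Theta(r)}$, where $r$ is the multiplicity of the smallest eigenvalue of the diffusion matrix. The lower bound, for $r$ above an absolute constant, holds for every fully connected network and every equivariant method with noisy gradients. The upper bound is attained by gradient descent with weight decay on a two-layer sine network from an isotropic initialization, and it holds for a wide class of equations and solutions. In particular, a PINN can solve an equation at a cost polynomial in $d$, although regression on the exact solution and training in the kernel regime both cost $d^{\Omega(d)}$. The reason is that the hidden weights follow the gradient flow of the squared principal symbol, which breaks the symmetry of the DNTK.
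\end{abstract}
\maketitle

\section{Introduction}
Physics-informed neural networks (PINNs) \cite{Raissi} solve a partial differential equation by minimizing its residual over the parameters of a network. Much of the theory of this minimization rests on the neural tangent kernel (NTK) \cite{Jacot,Chizat} and on its counterpart for differential operators, the differential neural tangent kernel (DNTK); see \cite{WYP,Gao,Gan,JWspec} and the references therein. Jin and Wu \cite{JWsym} showed that the infinite-width DNTK does not change when an orthogonal matrix acts on the points and on the operators at the same time. For one fixed equation, the symmetry that remains is that of the subgroup fixing its operators. They computed spectra for operators fixed by the whole group, such as the Laplacian. They also asked about non-symmetric operators, about problems with several operators, and about the link to the actual performance of PINNs.

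In supervised learning, symmetry is known to have a price. Gradient descent on a fully connected network with Gaussian initialization treats a target and all its rotations alike, which leads to lower bounds that hold far beyond the kernel regime \cite{Ng,Shamir,LZA,AB}. For PINNs, the differential operator is usually seen as one more obstacle, because it degrades the conditioning of the loss \cite{Krish,WYP,DeRyck}. The proven benefits of differential information concern polynomial rates for kernel methods \cite{LBY,Doumeche,Brogat}.

In this work, we prove that the operator can remove the price of symmetry, and we determine by how much. Fix any $\delta\in(0,1]$. For $1\le r\le d$, consider on the unit ball $\Omega\subset\R^d$ the problem
\begin{equation}\label{E:model}
-\sum_{i\le r}\partial_i^2u-(1+\delta)\sum_{i>r}\partial_i^2u=y_1 \ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
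\end{equation}
where the source $y_1$ is chosen so that the solution is
\begin{equation}\label{E:solution}
u(x)=(1-|x|^2)\cos(\kappa x_1),\qquad \kappa\ge d^2 .
\end{equation}
These problems are well posed uniformly in $d$ and $r$. We show that the optimal cost of training a PINN on them is $\kappa^{\Theta(r)}$ (Corollary \ref{C:sharp}). For $\kappa=d^2$ and $r=1$, gradient descent thus finds $u$ at a cost polynomial in $d$, from the equation alone. In contrast, the cost is $d^{\Omega(d)}$ for the Poisson equation $r=d$, for training in the kernel regime, and even for regression on the exact values of $u$. To our knowledge, this is the first superpolynomial advantage of a physics-informed loss over supervised learning of the solution.

More specifically, our main result is the upper bound (Theorem \ref{T:upper}). It concerns gradient descent with a constant step size on all parameters of a two-layer sine network. The initialization is isotropic, and the diffusion matrix enters only through the loss. We show that the neurons decouple at high frequency, and that each frequency vector then follows the gradient flow of the squared principal symbol. This flow damps the strongly diffusing directions fastest, while weight decay brings the frequencies down towards the scale of the solution. When the weight decay is switched off, the network has a new and anisotropic DNTK, and lazy training with this kernel solves the equation. The two difficulties are to control the interactions of the neurons while they crowd into a thin set, and to show that they still represent solutions depending on all $d$ variables. The lower bound (Theorem \ref{T:lower}) adapts a theorem of Abbe and Boix-Adser\`a \cite{AB}, who build on \cite{AS}, to the subgroup fixing the operators.

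The closest positive results concern regression with anisotropic inputs \cite{GMMM,MWSE}. Mousavi-Hosseini et al. \cite{MWSE} learn a single-index target at a rate independent of its information exponent when the input covariance has an aligned spike that grows polynomially with $d$. They observe that the quadratic part of the loss repels the weights from the spike, and they remove this force by normalization. We use the analogous force created by the operator, with isotropic inputs and an arbitrarily small fixed anisotropy. For PINNs, Molina et al. \cite{Molina} adapt the initial frequencies to the symbol by hand, on the basis of a kernel analysis. Here the adaptation is produced by training.

The article proceeds as follows. Section \ref{S:prelim} describes the loss, the group action and the cost of training. Section \ref{S:main} states the two bounds. Section \ref{S:impl} derives the sharp cost, the separations, and the form of the mechanism for general operators. The longer proofs are in the appendices. We write $[n]=\{1,\dots,n\}$, $\N=\{0,1,2,\dots\}$, and $|\cdot|$ for the Euclidean norm.

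\section{Preliminaries}\label{S:prelim}

\subsection{PINNs and the DNTK}
Let $d\ge3$, and let $\mu$ and $\nu$ be the uniform probability measures on $\Omega$ and $\partial\Omega$. Put $\cH=L^2(\mu)\oplus L^2(\nu)$, with norm $\|\cdot\|$, and identify $L^2(\mu)$ with the first summand. Let $\cA$ and $\cB$ be linear differential operators with real continuous coefficients on $\ol\Omega$. We write the problem $\cA u=y_1$ in $\Omega$, $\cB u=y_2$ on $\partial\Omega$ as
\[ \cT u=y,\qquad \cT f:=(\cA f,\ \cB f|_{\partial\Omega}),\quad y=(y_1,y_2)\in\cH . \]
A \emph{fully connected network} is a function $f_\theta(x)=\mathcal F(Wx;\theta')$ with parameter $\theta=(W,\theta')$, where $W$ is the first weight matrix. The depth, the widths and the activation are arbitrary. We assume only that $\theta\mapsto f_\theta\in L^2(\mu)$ is continuous and that $\theta\mapsto\cT f_\theta\in\cH$ has a continuous derivative $D(\theta)$. The PINN loss is
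\[ L(\theta)=\tfrac12\|\cT f_\theta-y\|^2 . \]
\emph{Regression} is the case where $\cA$ and $\cB$ are the identity. The operator $\Theta(\theta)=D(\theta)D(\theta)^*$ on $\cH$ is the integral operator of the finite-width DNTK, and
\[ \tr\Theta(\theta)=\int|\nabla_\theta\cA f_\theta|^2\,\dd\mu+\int|\nabla_\theta\cB f_\theta|^2\,\dd\nu . \]
For a symmetric matrix $M$, let $\cA_M=-\tr(M\nabla^2)$. For the Dirichlet problem, the loss controls the error with a constant independent of $d$.

\begin{lemma}\label{L:stability}
If $I\preceq M\preceq\Lambda I$ and $f\in C^2(\ol\Omega)$, then $\|f\|_\mu\le\sqrt\Lambda\,\|f\|_\nu+d^{-1}\|\cA_Mf\|_\mu$.
\end{lemma}
\begin{proof}
We have $\tr(M\nabla^2(f^2))\ge-2f\cA_Mf$. Multiply by $1-|x|^2$ and integrate by parts twice. Since $|\partial\Omega|=d|\Omega|$, this gives
\[ (\tr M)\|f\|_\mu^2\le d\int x^\top Mx\,f^2\,\dd\nu+\|f\|_\mu\|\cA_Mf\|_\mu . \]
The claim follows from $\tr M\ge d$ and $x^\top Mx\le\Lambda$.
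\end{proof}

\subsection{Group action and the cost of training}
The orthogonal group $\cO(d)$ acts on functions by $g\cdot f=f\circ g^{-1}$, and hence isometrically on $\cH$. Its action on operators \cite{JWsym} is characterized by $(g\cdot\cA)(g\cdot f)=g\cdot(\cA f)$. For example, $g\cdot\cA_M=\cA_{gMg^\top}$. The group acts on parameters by the isometries $g\cdot\theta=(Wg^{-1},\theta')$, so that $f_{g\cdot\theta}=g\cdot f_\theta$.

A \emph{gradient method with noise level $\tau>0$} draws a random $\theta_0$ and then iterates
\begin{equation}\label{E:method}
Z_t=\nabla L(\theta_t)+\tau\zeta_t,\qquad \theta_{t+1}=\Psi_t(\theta_0,Z_0,\dots,Z_t),\qquad 0\le t<T .
\end{equation}
Here the $\zeta_t$ are standard Gaussian vectors, independent of each other and of $\theta_0$, and the $\Psi_t$ are measurable maps. Let $G\subset\cO(d)$ be a closed subgroup. The method is \emph{$G$-equivariant} if the law of $\theta_0$ is $G$-invariant and every $\Psi_t$ commutes with the action of $G$. Suppose that $W$ is initialized with i.i.d. centered Gaussian entries, independently of $\theta'$. Then gradient descent with any momentum, weight decay and layerwise step sizes is $\cO(d)$-equivariant. Gauss--Newton methods are equivariant under every $G$ that fixes $\cA$ and $\cB$.

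The part of $\nabla L(\theta)$ that depends on the data is $-D(\theta)^*y$, and its squared norm is at most $\|y\|^2\tr\Theta(\theta)$. We charge each step the ratio of this quantity to the noise variance:
\[ \Cost=\frac{\|y\|^2}{\tau^2}\sum_{t<T}\tr\Theta(\theta_t). \]
The cost is polynomial whenever $\|y\|$, the number of steps, the size of the gradients and the precision $1/\tau$ are polynomial. This is the notion of efficiency in \cite{AB}. Following that paper, we define the \emph{alignment} of $y\in\cH\setminus\{0\}$ by
\[ \al_G(y)=\sup_{\|h\|=1}\ \frac1{\|y\|^2}\int_G\langle g\cdot y,h\rangle^2\,\dd g , \]
where $\dd g$ is the Haar probability measure.

\section{Symmetry breaking and the cost of training}\label{S:main}

We first describe the algorithm. The network has two layers and the sine activation \cite{Siren}, and its parameters are initialized independently:
\begin{equation}\label{E:network}
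f_\theta(x)=\alpha\sum_{j=1}^Na_j\sin(w_j^\top x+b_j),\qquad a_j\sim\cN(0,\omega^4),\quad (w_j,b_j)\sim\cN(0,\omega^2I_{d+1}).
\end{equation}
All the parameters $\theta=(a_j,w_j,b_j)_{j\in[N]}$ are updated with one constant step size, and weight decay acts during the first $T_1$ steps:
\begin{equation}\label{E:GD}
\theta_{t+1}=(1-\lambda\mathbf 1_{t<T_1})\,\theta_t-\eta\,\big(\nabla L(\theta_t)+e_t\big),\qquad 0\le t<T .
\end{equation}
The vectors $e_t$ are errors in the gradient, and they may depend on the past.

Next we describe the problems. Fix $\Lambda\ge1$, $\delta>0$ and $p\in\N$. Given $r\in[d]$ and $X\ge d$, we call a Dirichlet problem ($\cB$ the identity) \emph{$(r,X)$-admissible} if the following conditions hold.
\begin{itemize}
\item[(A1)] $\cA=\cA_M+V_1(x)^\top\nabla+V_0(x)$, where $I\preceq M\preceq\Lambda I$, $\|V_1\|_{C^1(\ol\Omega)}\le X$ and $\|V_0\|_{C(\ol\Omega)}\le X$.
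\item[(A2)] For some $m\in[1,\Lambda]$, at most $r$ eigenvalues of $M$, counted with multiplicity, are smaller than $m+\delta$. We let $E$ be the span of the eigenvectors with eigenvalue at most $m$.
\item[(A3)] The data are $y=\cT u$, with
\[ u(x)=\Re\sum_{|\beta|\le p}x^\beta\int e^{\ii\xi^\top x}\,\widehat u_\beta(\dd\xi). \]
Each $\widehat u_\beta$ is a complex measure on $\{\xi\in E:|\xi|\le X\}$ with total variation at most $X$.
\end{itemize}
Thus the solution may oscillate in an arbitrary way in the weakly diffusing directions, and it depends polynomially on all the others. The parameter $X$ also sets the accuracy below, and it can always be increased.

\begin{theorem}\label{T:upper}
There is a constant $C=C(\Lambda,\delta,p)$ with the following property. For all $d\ge3$, $r\in[d]$ and $X\ge d$, there are hyperparameters
\[ N,\ \alpha,\ \omega,\ \eta,\ \lambda,\ T_1,\ T,\ \tau_0\ \in\ [X^{-Cr},X^{Cr}], \]
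depending only on $(d,r,X,\Lambda,\delta,p)$, such that the following holds for every $(r,X)$-admissible problem. With probability at least $1-1/X$ over the initialization \eqref{E:network}, for all errors with $|e_t|\le\tau_0$, the iterates \eqref{E:GD} satisfy
\[ L(\theta_T)\le X^{-2}\qquad\text{and}\qquad |\theta_t|+\tr\Theta(\theta_t)\le X^{Cr}\quad\text{for all }t\le T . \]
\end{theorem}

\begin{theorem}\label{T:lower}
Let $G\subset\cO(d)$ be a closed subgroup fixing $\cA$ and $\cB$, and let $y=\cT u\ne0$. For every fully connected network, every $G$-equivariant method \eqref{E:method} and every $K>0$,
\[ \PP\Big(\|f_{\theta_T}-u\|_\mu\le\tfrac12\|u\|_\mu\ \text{ and }\ \Cost\le K\Big)\le\tfrac12\sqrt{K\,\al_G(y)}+\tfrac43\,\al_G(u). \]
\end{theorem}

\begin{remark}
The hyperparameters in Theorem \ref{T:upper} do not depend on $M$, $E$ or $u$. With $e_t=\tau\zeta_t$, the iteration \eqref{E:GD} is an $\cO(d)$-equivariant method, so both theorems apply to it. The subspace $E$ is of course encoded in the operator. The content of Theorem \ref{T:upper} is that gradient descent on the usual loss extracts it, for every fixed $\delta>0$.
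\end{remark}

\begin{remark}
The constant $C$ is large and grows as $\delta\to0$, so Theorem \ref{T:upper} is a statement about complexity and not a tuning rule. The outer weights start larger than the inner ones, and they move little apart from the weight decay. Theorem \ref{T:lower} needs noise in the gradients. It does not cover coordinatewise methods such as Adam, which are not orthogonally equivariant.
\end{remark}

\section{Implications of symmetry breaking}\label{S:impl}

We now apply the two theorems to the problem \eqref{E:model}--\eqref{E:solution}. Its operator is fixed by the group $\cO(r)$ acting on the first $r$ coordinates. We say that training \emph{succeeds} if $\|f_{\theta_T}-u\|_\mu\le\frac12\|u\|_\mu$. In this section, $r_0$ denotes a sufficiently large absolute constant.

\begin{corollary}\label{C:sharp}
Let $\delta\in(0,1]$, $d\ge r_0$ and $\kappa\ge d^2$, and consider the problem \eqref{E:model}--\eqref{E:solution}.
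\begin{itemize}
\item[(i)] Let $r\in[d]$. For suitable hyperparameters and $\tau>0$, the method \eqref{E:network}--\eqref{E:GD} with $e_t=\tau\zeta_t$ has the following property with probability at least $1-1/\kappa$. It reaches $\|f_{\theta_T}-u\|_\mu\le\kappa^{-1}\|u\|_\mu$, and its width, number of steps and cost are at most $\kappa^{C(\delta)r}$.
\item[(ii)] Let $r\ge r_0$. For every fully connected network and every $\cO(r)$-equivariant method, the probability of success at cost at most $\kappa^{r/30}$ is at most $\kappa^{-r/30}$.
\item[(iii)] Consider regression on the function \eqref{E:solution}. For every fully connected network and every $\cO(d)$-equivariant method, the probability of success at cost at most $\kappa^{d/30}$ is at most $\kappa^{-d/30}$.
\end{itemize}
\end{corollary}

The gain in part (i) is invisible in the kernel regime. There, the mean of the network over its initialization is the gradient flow of the loss, started from zero, in the reproducing kernel Hilbert space (RKHS) of the infinite NTK. This kernel is $\cO(d)$-invariant for every depth and activation; see \cite[Theorem 2]{JWsym}.

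\begin{proposition}\label{P:lazy}
Let $\Theta_\infty$ be a continuous, $\cO(d)$-invariant, positive semidefinite kernel on $\ol\Omega$ whose RKHS embeds in $C^2(\ol\Omega)$. In the setting of Corollary \ref{C:sharp}, with any $r\in[d]$, let $f_t$ be the gradient flow of $\frac12\|\cT f-y\|^2$ in this RKHS with $f_0=0$. If $\|f_t-u\|_\mu\le\frac12\|u\|_\mu$, then
\[ t\int\Theta_\infty(x,x)\,\dd\mu(x)\ge\kappa^{d/30}. \]
\end{proposition}

The restriction of the frequencies to $E$ in (A3) cannot simply be dropped, because every operator $\cA_M$ is fixed by the reflections along its principal axes.

\begin{proposition}\label{P:direction}
Let $d\ge r_0$ and $I\preceq M\preceq2I$. There is a vector $\xi$ with $|\xi|=d^2$ such that the following holds for the Dirichlet problem for $\cA_M$ with solution $(1-|x|^2)\cos(\xi^\top x)$. For every fully connected network and every $\cO(d)$-equivariant method, the probability of success at cost at most $2^{d/4}$ is at most $2^{-d/8}$.
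\end{proposition}

Since Theorem \ref{T:upper} allows arbitrary small errors, it also covers the loss used in practice.

\begin{corollary}\label{C:points}
In Theorem \ref{T:upper}, replace $\nabla L(\theta_t)+e_t$ by the exact gradient of the empirical loss on $n$ i.i.d. points from $\mu$ and $n$ i.i.d. points from $\nu$. If $n\ge X^{C'r}$ for a suitable $C'=C'(\Lambda,\delta,p)$, then $L(\theta_T)\le X^{-2}$ with probability at least $1-2/X$.
\end{corollary}

Finally, the force that drives the first stage is present for operators of any order $k\ge2$ with variable coefficients.

\begin{proposition}\label{P:symbol}
Let $\cA=\sum_{|\beta|\le k}a_\beta(x)\partial^\beta$ with $k\ge2$ and $a_\beta\in C^1(\ol\Omega)$, let $\cB$ have order less than $k$, and let $y\in\cH$. Define
\[ Q_\cA(v)=\frac14\int\Big(\sum_{|\beta|=k}a_\beta(x)v^\beta\Big)^2\dd\mu(x). \]
Fix $c_j,b_j\in\R$, and let $L_R(v_1,\dots,v_N)$ be the loss of $\sum_jc_j\sin(Rv_j^\top x+b_j)$. As $R\to\infty$,
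\[ R^{-2k}L_R\longrightarrow\sum_{j=1}^Nc_j^2\,Q_\cA(v_j), \]
together with the first derivatives, locally uniformly on the set where $v_j\neq0$ and $v_j\ne\pm v_l$ for all $j\ne l$.
\end{proposition}

Thus high-frequency neurons descend the mean square of the principal symbol, independently of each other and of the data. For the wave operator, for instance, the minimizers of $Q_\cA$ form the light cone.

\section{Conclusion}

We have shown that the symmetry group of the differential operator can decide whether a PINN is trainable in high dimension. For the problems \eqref{E:model}, the multiplicity $r$ replaces the dimension $d$ in the exponent of the cost, and gradient descent attains this exponent up to a constant factor. An equation can therefore be a much better training signal than its own solution. The gain requires the DNTK to lose its orthogonal symmetry during training.

Several questions remain open. First, the upper bound uses the sine activation, two layers and weight decay, and it is natural to ask for the same result for deep $\tanh$ networks. Second, the flow of the symbol favors the bottom of the spectrum of $M$. We do not know whether a standard method can exploit a small eigenspace in the middle of the spectrum, where Theorem \ref{T:lower} gives no obstruction. Third, Proposition \ref{P:symbol} suggests similar results for hyperbolic operators and variable principal parts. There $Q_\cA$ need not be convex, and our proof does not apply.

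\appendix

\section{Proofs in Section \ref{S:main}}

\subsection{Proof of Theorem \ref{T:upper}}

In this subsection, $C$ denotes constants depending only on $(\Lambda,\delta,p)$, and $Y$ denotes bounds of the form $X^{Cr}$. Both may change from one occurrence to the next. The parameters $\rho,S,A,B,N,\omega$ are fixed in this order, and $C$ and $Y$ never depend on a parameter that has not yet been fixed. We put $\eps=1/(14X)$.

We choose orthonormal coordinates in which $M=\operatorname{diag}(m_1,\dots,m_d)$. This preserves \eqref{E:network} and \eqref{E:GD}, and the total variations in (A3) remain at most $X^C$. By (A1),
\begin{equation}\label{E:feature}
(w,b)\mapsto\cT\sin(w^\top x+b)\in\cH\ \text{ and its first two derivatives have norm at most }X^C(1+|w|)^2 .
\end{equation}
Let $q(v)=v^\top Mv$ and $Q=q^2/4$. The function $Q$ is convex, and $\nabla Q(v)=q(v)Mv$. For $v\ne0$, the flow $\Phi_\ell$ of $-\nabla Q$ is therefore
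\begin{equation}\label{E:flow}
\Phi_\ell(v)=e^{-sM}v\qquad\text{when}\qquad \ell=\ell(s,v):=\int_0^s\frac{\dd s'}{q(e^{-s'M}v)} .
\end{equation}
We shall also use the bounds
\begin{equation}\label{E:qbounds}
e^{-2\Lambda s}|v|^2\le q(e^{-sM}v)\le\Lambda e^{-2s}|v|^2 .
\end{equation}

We first record the estimates that control the interaction of two neurons.

\begin{lemma}\label{L:osc}
For $k\in\N$, unit vectors $n_1,\dots,n_k$, $a\in C^1(\ol\Omega)$ and $\xi\ne0$,
\[ \Big|\int\prod_{i=1}^k(n_i^\top x)\,e^{\ii\xi^\top x}\,\dd\mu\Big|\le C_k\min\Big(1,\frac d{|\xi|}\Big)^{d/2},\qquad
\Big|\int a\,e^{\ii\xi^\top x}\,\dd\mu\Big|\le\frac{(d+1)\|a\|_{C^1}}{|\xi|}, \]
where $C_k$ depends only on $k$.
\end{lemma}
\begin{proof}
The second bound follows from one integration by parts in the direction of $\xi$. The first is trivial for $|\xi|\le d$, so let $|\xi|>d$. Put $n=d/2$ and $j_n(z)=z^{-n}J_n(z)$, where $J_n$ is the Bessel function. Then $\int e^{\ii\xi^\top x}\dd\mu=2^n\Gamma(n+1)j_n(|\xi|)$. For every order $n'\ge0$ we have $\nabla j_{n'}(|\xi|)=-\xi\,j_{n'+1}(|\xi|)$ and $|J_{n'}|\le1$ \cite[\S10.6, \S10.14]{NIST}. Hence a derivative of order $k$ of $j_n(|\xi|)$ along unit vectors is a sum of at most $C_k$ terms, each bounded by $|\xi|^l|j_{n+l}(|\xi|)|\le|\xi|^{-n}$ for some $l\le k$. Finally, $2^n\Gamma(n+1)\le(2n)^n=d^{d/2}$.
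\end{proof}

Next we show that neurons transported by the flow \eqref{E:flow} represent the solution with coefficients of size $X^{Cr}$. This is the only place where $r$ enters.

\begin{lemma}\label{L:represent}
There are $\rho\in[1,X^C]$ and $S\in[1,Y]$, independent of the admissible problem, with the following property. Let $(c,v,z)\in\R\times\R^d\times\R$ be standard Gaussian, and put $w=\rho\,\Phi_{c^2S}(v)$ and $b=\rho z$. Then there is a function $\psi=\psi(c,v,z)$ such that
\[ \big\|\E\big[\psi\,c\,\cT\cos(w^\top x+b)\big]-y\big\|\le\eps,\qquad \E\psi^2\le Y,\qquad |c|+|w|\le Y\ \text{ wherever }\psi\ne0 . \]
\end{lemma}

\begin{proof}
\underline{Step 1. The choice of $\rho$.} For $\sigma'\in(0,h]^d$ with $h\le1$, the function $\chi(x)=\exp(-\frac12\sum_i\sigma_i'^2x_i^2)$ satisfies $\|\chi-1\|_{C^2(\ol\Omega)}\le Ch^2$. Since $\|u\|_{C^2(\ol\Omega)}\le X^C$, we can fix $h=X^{-C}$ such that
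\begin{equation}\label{E:window}
\|\cT(u\chi)-y\|\le\eps/2\qquad\text{for all such }\chi .
\end{equation}
Define $s_0$ by $\rho e^{-(s_0+1)m}=X$. For $\rho\ge X$ we have $\Lambda^{-1}\log(\rho/X)\le s_0+1\le\log\rho$. We fix $\rho=X^C\ge\max(X,2\pi,1/h)$ so large that $s_0\ge1$ and $Xe^{\Lambda-\delta s_0}\le h$ for every $m\in[1,\Lambda]$. For $s\in I:=[s_0,s_0+1]$, the numbers $\sigma_i=\rho e^{-sm_i}$ then satisfy
\begin{equation}\label{E:widths}
\rho^{-\Lambda}\le\sigma_i\le\rho,\qquad \sigma_i\ge X\ \text{ if }m_i\le m,\qquad \sigma_i\le h\ \text{ if }m_i\ge m+\delta .
\end{equation}

\underline{Step 2. A representation for fixed $s\in I$.} The vector $w_s=\rho e^{-sM}v$ has the law $\cN(0,\operatorname{diag}\sigma_i^2)$, with density $\gamma$. Put $\sigma_i'=\min(\sigma_i,h)\ge\rho^{-\Lambda}$. For $\xi\in E$ with $|\xi|\le X$, let $\gamma_\xi$ be the density of $\cN(\xi,\operatorname{diag}\sigma_i'^2)$. The ratio $\gamma_\xi/\gamma$ is a product of one factor for each coordinate.
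\begin{itemize}
\item If $m_i\ge m+\delta$, then $\xi_i=0$ and $\sigma_i'=\sigma_i$, so the factor is $1$.
\item If $m<m_i<m+\delta$, then $\xi_i=0$, so the factor is at most $\sigma_i/\sigma_i'\le\rho/h$.
\item If $m_i\le m$, then the factor is at most $(\rho/h)\exp(\xi_i^2/X^2)$, by \eqref{E:widths} and $w_i^2\le2\xi_i^2+2(w_i-\xi_i)^2$.
\end{itemize}
By (A2), we get $\gamma_\xi/\gamma\le e(\rho/h)^r$. The norms of the Hermite polynomials give $\int|\partial^\beta\gamma_\xi|^2/\gamma_\xi=\beta!\prod_i\sigma_i'^{-2\beta_i}$. Hence, for $|\beta|\le p$,
\[ \int\frac{|\partial^\beta\gamma_\xi|^2}{\gamma}\,\dd w\le e(\rho/h)^r\,p!\,\rho^{2\Lambda p}\le Y . \]
Integration by parts shows that $x^\beta e^{\ii\xi^\top x}\chi(x)=\int\ii^{|\beta|}\partial^\beta\gamma_\xi(w)\,e^{\ii w^\top x}\dd w$. We therefore set
\[ k_s(w)=\sum_{|\beta|\le p}\int\frac{\ii^{|\beta|}\partial^\beta\gamma_\xi(w)}{\gamma(w)}\,\widehat u_\beta(\dd\xi). \]
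By Minkowski's inequality,
\begin{equation}\label{E:rep}
u(x)\chi(x)=\E\,\Re\big(k_s(w_s)e^{\ii w_s^\top x}\big),\qquad \E|k_s(w_s)|^2\le Y .
\end{equation}
Let $\cG=\{v:1/U\le|v|\le U\}$ with $U\ge1$, so that $\PP(v\notin\cG)\le(d+1)/U$. By H\"older's inequality and \eqref{E:feature}, inserting $\mathbf 1_{v\in\cG}$ into the first expectation in \eqref{E:rep} changes its image under $\cT$ by at most $Y\,\PP(v\notin\cG)^{1/4}$. We fix $U\le Y$ such that this is at most $\eps/2$ for all $s\in I$.

\underline{Step 3. Enough neurons stop at a time $s\in I$.} Put $S=\rho^{2\Lambda+1}U^2$, and define the random variable $s$ by $\ell(s,v)=c^2S$. Then $w=w_s$. For $v\in\cG$ and $s\in I$, the bounds \eqref{E:qbounds} give
\[ \frac1{\Lambda U^2}\le\ell(s,v)\le S,\qquad \partial_s\ell(s,v)\ge\frac1{\Lambda U^2}. \]
In particular, $1/Y\le c^2\le1$ on this event. The density of $c^2$ is at least $1/5$ on $(0,1]$, and that of $b$ is at least $1/(5\rho)$ on $[0,2\pi]$. So the conditional density $\varrho(s,b\,|\,v)$ of $(s,b)$ given $v\in\cG$ is at least $1/(25\Lambda U^2S\rho)\ge1/Y$ on $I\times[0,2\pi]$. We define
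\[ \psi=\mathbf 1_{\{v\in\cG,\ s\in I,\ b\in[0,2\pi]\}}\ \frac{\Re\big(k_s(w)e^{-\ii b}\big)}{\pi\,c\,\varrho(s,b\,|\,v)} . \]
Then $\E\psi^2\le Y$, and $|c|\le1$ and $|w|\le\rho U$ wherever $\psi\ne0$. For $k\in\mathbb C$ and $\phi\in\R$, we have $\frac1\pi\int_0^{2\pi}\Re(ke^{-\ii b})\cos(\phi+b)\,\dd b=\Re(ke^{\ii\phi})$. Hence
\[ \E\big[\psi\,c\cos(w^\top x+b)\big]=\int_I\E\big[\mathbf 1_{v\in\cG}\Re\big(k_s(w_s)e^{\ii w_s^\top x}\big)\big]\,\dd s . \]
Since $I$ has length one, the lemma follows from \eqref{E:window}, \eqref{E:rep} and the choice of $U$.
\end{proof}

The last lemma treats the stage without weight decay. It is a comparison argument of the kind used for lazy training, e.g., in \cite{JT}, and it needs no lower bound on the eigenvalues of the DNTK.

\begin{lemma}\label{L:lazy}
Let $F$ be a $C^2$ map from a Euclidean space to $\cH$, and put $L=\frac12\|F\|^2$. Let $B,H\ge1$ and $0<\eps\le1/7$. Suppose that $|\Delta|\le B$, that $\|F(\theta^\circ)+DF(\theta^\circ)\Delta\|\le4\eps$, and that
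\[ \|F\|\le H,\qquad\|DF\|\le H,\qquad\|D^2F\|\le\eps/B^2\qquad\text{on the ball }|\theta-\theta^\circ|\le3B . \]
Let $\eta\le1/(4H^2)$. Start from $\theta^\circ$ and take $T_2=\lceil B^2/(49\eta\eps^2)\rceil$ steps $\theta^+=\theta-\eta(\nabla L(\theta)+e)$ with $|e|\le\eps^2/B$. Then the iterates stay in the ball, and the last one satisfies $L\le196\eps^2$.
\end{lemma}

\begin{proof}
Put $\theta^*=\theta^\circ+\Delta$ and $\eps_1=7\eps$. By Taylor's formula, $\|F(\theta^*)\|\le\frac92\eps$. If $|\theta-\theta^*|\le2B$, then likewise $\|F(\theta)+DF(\theta)(\theta^*-\theta)\|\le\eps_1$, and so
\[ \langle\nabla L(\theta),\theta-\theta^*\rangle\ge\|F(\theta)\|^2-\eps_1\|F(\theta)\|\ge L(\theta)-\tfrac12\eps_1^2 . \]
Using $|\nabla L|^2\le2H^2L$, we obtain
\begin{align*}
|\theta^+-\theta^*|^2&\le|\theta-\theta^*|^2-2\eta L(\theta)+\eta\eps_1^2+4B\eta|e|+4\eta^2H^2L(\theta)+2\eta^2|e|^2\\
&\le|\theta-\theta^*|^2-\eta L(\theta)+2\eta\eps_1^2 .
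\end{align*}
Since $2\eta\eps_1^2T_2\le3B^2$, induction shows that all the iterates satisfy $|\theta-\theta^*|\le2B$. Summing over the steps, we find an iterate with $L\le B^2/(\eta T_2)+2\eps_1^2\le3\eps_1^2$. On the ball, $\nabla L$ is Lipschitz with constant $H^2+H\le1/\eta$, so that $L(\theta^+)\le L(\theta)+\frac\eta2|e|^2$. These increments add up to at most $\eps_1^2$. Hence the last iterate has $L\le4\eps_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Write the initial parameters as $(a_j,w_j,b_j)=(\omega^2c_j,\omega v_j,\omega z_j)$. The triples $(c_j,v_j,z_j)$ are i.i.d. standard Gaussian. Let $F(\theta)=\cT f_\theta-y$, and take $\rho,S,\psi$ from Lemma \ref{L:represent}.

\medskip\noindent
\underline{Step 1. The ideal network at time $T_1$.} We use the usual sampling argument \cite{Barron,RR}. Put $\bar w_j=\rho\,\Phi_{c_j^2S}(v_j)$ and $\bar b_j=\rho z_j$. For $A\in(0,1]$, define
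\[ \bar f=\frac A{\sqrt N}\sum_jc_j\sin(\bar w_j^\top x+\bar b_j),\qquad \Delta_j=\frac{\psi(c_j,v_j,z_j)}{A\sqrt N},\qquad
\bar f'=\frac A{\sqrt N}\sum_j\Delta_jc_j\cos(\bar w_j^\top x+\bar b_j). \]
We regard $\Delta$ as a displacement of the biases, so that $\bar f'$ is the derivative of $\bar f$ along $\Delta$. The terms of $\bar f$ are independent and centered, because the sign of $c_j$ is independent of $(c_j^2,v_j,z_j)$. By \eqref{E:feature}, the bound $|\bar w_j|\le\rho|v_j|$ and Lemma \ref{L:represent},
\[ \E\|\cT\bar f\|^2\le A^2X^C,\qquad \E|\Delta|^2\le Y/A^2,\qquad \E\|\cT\bar f'-\E\cT\bar f'\|^2\le Y/N,\qquad\|\E\cT\bar f'-y\|\le\eps . \]
We fix $A=X^{-C}$ and then $B\in[1,Y]$. By Markov's inequality, they can be chosen so that for $N\ge Y$ each of the four bounds
\begin{equation}\label{E:good}
\|\cT\bar f\|\le\eps,\qquad|\Delta|\le B,\qquad\|\cT\bar f'-y\|\le2\eps,\qquad\max_j|(c_j,v_j,z_j)|\le X^CN^{1/12}
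\end{equation}
fails with probability at most $1/(5X)$. For the last one we use the twelfth moment. From now on we assume \eqref{E:good}.

We shall take $\alpha\le N^{-1/2}$. Let $\cK$ be the set of parameters with
\[ |\alpha a_j|\le N^{-1/2}(|c_j|+1+3B),\qquad|w_j|\le\rho(|v_j|+1)+3B\qquad\text{for all }j . \]
The second derivative of $F$ has no terms coupling different neurons. So, by \eqref{E:feature} and \eqref{E:good},
\[ \|D^2F\|\le X^C\max_j\,(|\alpha a_j|+\alpha)(1+|w_j|)^2\le YN^{-1/4}\qquad\text{on }\cK . \]
We fix $N$ with $2\le N\le X^{Cr}$, large enough for \eqref{E:good} and for this bound to be at most $\eps/B^2$. Then also $\|F\|,\|DF\|\le H$ on $\cK$ for some $H\in[1,Y]$. In the remaining steps, $Y$ may depend on $N$ but not on $\omega$.

\medskip\noindent
\underline{Step 2. The ideal trajectories stay apart.} Let $\Gamma_k$ be the closure of $\{\pm e^{-sM}v_k:s\ge0\}$. It is a curve through the origin of length at most $2\Lambda|v_k|$. For $\varpi_0\in(0,1)$, its $\varpi_0$-neighborhood is covered by at most $2\Lambda|v_k|/\varpi_0+1$ balls of radius $2\varpi_0$. By projection onto two coordinates, each ball has Gaussian measure at most $2\varpi_0^2$. Thus
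\[ \PP\big(\dist(v_j,\Gamma_k)\le\varpi_0\big)\le(4\Lambda\sqrt d+2)\,\varpi_0\qquad\text{for }j\ne k . \]
For a suitable $\varpi_0=1/Y$, all these distances exceed $\varpi_0$ with probability at least $1-1/(5X)$, and we assume that they do.

If $\ell(s,v_j)\le c_j^2S$, then \eqref{E:qbounds} gives $e^{2s}\le1+2\Lambda|v_j|^2c_j^2S$, and so $e^{\Lambda s}\le Y$. For any $s'\ge s$ and $k\ne j$, both $|e^{-sM}v_j\pm e^{-s'M}v_k|$ and $|e^{-sM}v_j|$ are at least $e^{-\Lambda s}\dist(v_j,\Gamma_k)$. Exchanging $j$ and $k$ when $s'<s$, we find $\varpi=1/Y\le1$ such that
\begin{equation}\label{E:apart}
|\Phi_\ell(v_j)|\ge\varpi,\qquad|\Phi_\ell(v_j)\pm\Phi_{\ell'}(v_k)|\ge\varpi\qquad\text{for }j\ne k,\ \ell\le c_j^2S,\ \ell'\le c_k^2S .
\end{equation}

\medskip\noindent
\underline{Step 3. The neurons decouple.} Put $\alpha_0=A/(\rho\sqrt N)$ and $\alpha=\alpha_0/\omega$. For $R\ge1$, write a general parameter as $(a_j,w_j,b_j)=R(\omega\tilde c_j,\tilde v_j,\tilde z_j)$, and define
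\[ \cE_R(\tilde c,\tilde v,\tilde z)=L(\theta)/(\alpha_0^2R^6). \]
This function does not depend on $\omega$. Suppose that
\begin{equation}\label{E:region}
|\tilde c_j|\le|c_j|+1,\qquad\varpi/2\le|\tilde v_j|\le|v_j|+1,\qquad|\tilde v_j\pm\tilde v_k|\ge\varpi/2\quad(j\ne k).
\end{equation}
We claim that
\begin{equation}\label{E:decouple}
\Big|\nabla_{(\tilde v,\tilde z)}\Big(\cE_R-\sum_j\tilde c_j^2\,Q(\tilde v_j)\Big)\Big|\le YR^{-1/2},\qquad|\nabla_{\tilde c}\,\cE_R|\le Y .
\end{equation}
Put $\phi_j=R(\tilde v_j^\top x+\tilde z_j)$ and
\[ F_0=\sum_j\tilde c_j\,q(\tilde v_j)\sin\phi_j,\qquad F_1=\sum_j\tilde c_j\,V_1^\top\tilde v_j\cos\phi_j,\qquad F_2=\sum_j\tilde c_j\sin\phi_j . \]
Then
\[ \cE_R=\tfrac12\big\|\big(F_0+R^{-1}F_1+R^{-2}V_0F_2,\ R^{-2}F_2\big)-\alpha_0^{-1}R^{-3}y\big\|^2 . \]
The functions $F_i$ and their $\tilde c$-derivatives are bounded by $Y$, as is $\alpha_0^{-1}\|y\|$. This gives the second bound in \eqref{E:decouple}. The $(\tilde v,\tilde z)$-derivatives of the $F_i$ are bounded by $YR$. Therefore $\cE_R$ equals $\frac12\|F_0\|_\mu^2+R^{-1}\langle F_0,F_1\rangle_\mu$ plus a remainder whose $(\tilde v,\tilde z)$-gradient is at most $YR^{-1}$.

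We now expand the products of sines and cosines. By \eqref{E:region}, the phases $\phi_j\pm\phi_k$ with $j\ne k$, and the phases $2\phi_j$, have frequency at least $R\varpi/2$. In $\frac12\|F_0\|_\mu^2$, the terms without oscillation add up to $\sum_j\tilde c_j^2Q(\tilde v_j)$. The derivatives of the other terms are oscillatory integrals whose amplitudes are affine in $x$, with coefficients at most $YR$. By the first bound of Lemma \ref{L:osc} and $d\ge3$, they are at most $YR\cdot R^{-3/2}$. In $\langle F_0,F_1\rangle_\mu$ every term oscillates, because $\sin\phi_j\cos\phi_j=\frac12\sin2\phi_j$. By the second bound of Lemma \ref{L:osc}, its derivatives are at most $Y$. This proves \eqref{E:decouple}.

\medskip\noindent
\underline{Step 4. The iterates follow the flow of the symbol.} Let $\omega\ge2\rho$ and $T_1=\lceil\omega^2\rceil$. Put $R_t=\omega(1-\lambda)^t$, and choose $\lambda$ so that $R_{T_1}=\rho$. Then $1/(2T_1)\le\lambda\le1/\omega$. Put $\eta_t=\eta\alpha_0^2R_t^4/(1-\lambda)$, and choose $\eta$ so that $\sum_{t<T_1}\eta_t=S$. Summing geometric series gives $\sum_{t<T_1}R_t^4\ge\omega^4/(8\lambda)$ and $\sum_{t<T_1}R_t^{7/2}\le\omega^{7/2}/\lambda$. Since also $\eta_0\ge S/T_1$, we obtain
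\begin{equation}\label{E:steps}
\eta_t\le\frac{8S}\omega,\qquad\sum_{t<T_1}\eta_tR_t^{-1/2}\le\frac{8S}{\sqrt\omega},\qquad\frac1{Y\omega^6}\le\eta\le\frac Y{\omega^5}.
\end{equation}
We set $\tau_0=\min\big(1/(\omega\eta T_1),\ \eps^2/B\big)$.

For $t\le T_1$, write $\theta_t=R_t(\omega c^t,v^t,z^t)$. In these variables the weight decay disappears, and \eqref{E:GD} becomes
\[ c^{t+1}=c^t-\eta_t\omega^{-2}\nabla_{\tilde c}\,\cE_{R_t}+e_t',\qquad(v^{t+1},z^{t+1})=(v^t,z^t)-\eta_t\nabla_{(\tilde v,\tilde z)}\cE_{R_t}+e_t'' . \]
Here $|e_t'|,|e_t''|\le\eta\tau_0$, so each of these errors sums to at most $1/\omega$. Put $S_t=\sum_{t'<t}\eta_{t'}$ and $\bar v_j^t=\Phi_{c_j^2S_t}(v_j)$. We claim that, for $\omega$ large,
\begin{equation}\label{E:track}
|c_j^t-c_j|+|v_j^t-\bar v_j^t|+|z_j^t-z_j|\le Y\omega^{-1/2}\qquad\text{for all }j\text{ and all }t\le T_1 .
\end{equation}
Suppose that the left-hand side is at most $\varpi/4$ up to some time $t<T_1$. By \eqref{E:apart}, the iterates up to time $t$ satisfy \eqref{E:region}. Then \eqref{E:decouple} and \eqref{E:steps} give
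\[ |c_j^{t'}-c_j|\le Y\omega^{-1},\qquad|z_j^{t'}-z_j|\le Y\omega^{-1/2}\qquad\text{for }t'\le t+1 . \]
Consider the map $v\mapsto v-\eta_{t'}c_j^2\nabla Q(v)$ on the ball $|v|\le|v_j|+1$. It is $1$-Lipschitz there for $\omega\ge Y$, because $0\preceq\nabla^2Q(v)\preceq3\Lambda^2|v|^2I$. It sends $\bar v_j^{t'}$ to a point within $Y\eta_{t'}^2$ of $\bar v_j^{t'+1}$. Together with \eqref{E:decouple}, this gives, for $t'\le t$,
\[ |v_j^{t'+1}-\bar v_j^{t'+1}|\le|v_j^{t'}-\bar v_j^{t'}|+Y\eta_{t'}\big(R_{t'}^{-1/2}+\omega^{-1}+\eta_{t'}\big)+\eta\tau_0 . \]
Summing and using \eqref{E:steps}, we obtain \eqref{E:track} at time $t+1$, with $Y$ independent of $t$. If $Y\omega^{-1/2}\le\varpi/4$, the induction continues up to $T_1$.

\medskip\noindent
\underline{Step 5. Lazy training with the new kernel.} Let $\theta^\circ=\theta_{T_1}$. At this time $\alpha a_j=AN^{-1/2}c_j^{T_1}$, $w_j=\rho v_j^{T_1}$ and $b_j=\rho z_j^{T_1}$, while $\bar w_j=\rho\bar v_j^{T_1}$. By \eqref{E:feature}, \eqref{E:good} and \eqref{E:track},
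\[ \|F(\theta^\circ)+DF(\theta^\circ)\Delta\|\le\|\cT\bar f\|+\|\cT\bar f'-y\|+Y\omega^{-1/2}\le3\eps+Y\omega^{-1/2}. \]
We finally fix $\omega=X^{Cr}$ so large that the requirements of Step 4 hold, that the last term is at most $\eps$, and that $\eta\le1/(4H^2)$. The ball $|\theta-\theta^\circ|\le3B$ lies in $\cK$. Hence Lemma \ref{L:lazy} applies, and $L(\theta_T)\le196\eps^2=X^{-2}$ for $T=T_1+T_2$.

The five events that we excluded have total probability at most $1/X$. All the hyperparameters lie in $[X^{-Cr},X^{Cr}]$, and none depends on the problem. The iterates satisfy $|\theta_t|\le Y\omega^2$, and the bound on $\tr\Theta(\theta_t)$ then follows from \eqref{E:feature}.
\end{proof}

\subsection{Proof of Theorem \ref{T:lower}}

As in \cite{AS,AB}, we compare the method with a run that receives no data. Let $L_0(\theta)=\frac12\|\cT f_\theta\|^2$, so that $\nabla L=\nabla L_0-D^*y$. For $g\in G$ we have $\cT f_{g\cdot\theta}=g\cdot\cT f_\theta$, because $g$ fixes $\cA$ and $\cB$. Differentiating this identity gives
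\begin{equation}\label{E:equiv}
\nabla L_0(g\cdot\theta)=g\cdot\nabla L_0(\theta),\qquad\tr\Theta(g\cdot\theta)=\tr\Theta(\theta),\qquad|D(g\cdot\theta)^*y|=|D(\theta)^*(g^{-1}\cdot y)| .
\end{equation}
Let $\PP_0$ be the law of $(\theta_0,Z_0,\dots,Z_{T-1})$ when $L$ is replaced by $L_0$ in \eqref{E:method}. By \eqref{E:equiv} and induction on $t$, this law is $G$-invariant.

Let $\iota_t$ be the indicator of the event $\|y\|^2\sum_{t'\le t}\tr\Theta(\theta_{t'})\le K\tau^2$. Let $\PP_1$ be the law of the same sequence when $Z_t=\nabla L_0(\theta_t)-\iota_tD(\theta_t)^*y+\tau\zeta_t$. This run agrees with the true one until the budget is exceeded. So the event in the theorem has the same probability under $\PP_1$ as for the true run. The chain rule for the Kullback--Leibler divergence gives
\[ \mathrm{KL}(\PP_0\,\|\,\PP_1)=\frac1{2\tau^2}\sum_{t<T}\E_0\big[\iota_t|D(\theta_t)^*y|^2\big]=\frac1{2\tau^2}\sum_{t<T}\E_0\Big[\iota_t\int_G|D(\theta_t)^*(g\cdot y)|^2\,\dd g\Big], \]
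where the second equality uses \eqref{E:equiv} and the invariance of $\PP_0$. We apply the definition of $\al_G$ to each column of $D(\theta_t)$. The inner integral is then at most $\al_G(y)\|y\|^2\tr\Theta(\theta_t)$, so the divergence is at most $K\al_G(y)/2$. By Pinsker's inequality, the probabilities of any event under $\PP_0$ and $\PP_1$ differ by at most $\frac12\sqrt{K\al_G(y)}$.

It remains to bound the probability of success under $\PP_0$. Let $h=f_{\theta_T}/\|f_{\theta_T}\|_\mu$, with $h=0$ if $f_{\theta_T}=0$. Success implies $\langle u,h\rangle_\mu^2\ge\frac34\|u\|_\mu^2$. The law of $h$ under $\PP_0$ is $G$-invariant, so $\E_0\langle u,h\rangle_\mu^2\le\al_G(u)\|u\|_\mu^2$. Markov's inequality gives the bound $\frac43\al_G(u)$. \qed

\section{Proofs in Section \ref{S:impl}}

The lower bounds all follow from one estimate of the alignment.

\begin{lemma}\label{L:align}
Let $d\ge r_0$, $I\preceq M\preceq2I$ and $\kappa=|\xi|\ge d^2$. Put $u=(1-|x|^2)\cos(\xi^\top x)$ and $y=(\cA_Mu,0)$. Then $\|u\|_\mu\ge1/d$ and $1\le\|y\|\le C\kappa^2$. Moreover, for every closed subgroup $G\subset\cO(d)$,
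\[ \al_G(u)+\al_G(y)\le C\kappa^5I_G,\qquad I_G:=\int_G\max_\pm\ \min\Big(1,\frac d{|g\xi\pm\xi|}\Big)^{d/2}\dd g . \]
Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We have $\int(1-|x|^2)^2\dd\mu=8/((d+2)(d+4))$. By Lemma \ref{L:osc},
\[ \|u\|_\mu^2\ge\frac4{(d+2)(d+4)}-Cd^2(2d)^{-d/2}\ge d^{-2}. \]
Lemma \ref{L:stability} then gives $\|y\|\ge d\|u\|_\mu\ge1$. A direct computation shows that
\[ \cA_Mu=\Re\big(P(x)e^{\ii\xi^\top x}\big),\qquad P(x)=\xi^\top M\xi\,(1-|x|^2)+2\tr M+4\ii\,x^\top M\xi , \]
and so $\|y\|\le C\kappa^2$.

For a unit vector $h\in\cH$, put $\varphi(g)=\langle g\cdot y,h\rangle$. Then
\[ \|\varphi\|_{L^2(G)}^4\le\Big\|\int_G\varphi(g)\,g\cdot y\,\dd g\Big\|^2\le\|\varphi\|_{L^2(G)}^2\int_G|\langle g\cdot y,y\rangle|\,\dd g . \]
Hence $\al_G(y)\|y\|^2\le\int_G|\langle g\cdot y,y\rangle|\,\dd g$. The polynomial $P$ is a combination of products of at most two unit linear forms, with coefficients of total modulus at most $Cd\kappa^2$. The product $(g\cdot\cA_Mu)\,\cA_Mu$ has the frequencies $g\xi\pm\xi$, up to sign. So Lemma \ref{L:osc} gives $\al_G(y)\le Cd^2\kappa^4I_G$. The same argument gives $\al_G(u)\le Cd^4I_G$, and it remains to use $d^2\le\kappa$.
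\end{proof}

\subsection{Proof of Corollary \ref{C:sharp}}

For part (i), take $\Lambda=2$, $p=2$, $m=1$ and $X=\kappa^3$. The problem is then $(r,X)$-admissible. Take the hyperparameters of Theorem \ref{T:upper} and $\tau=\tau_0/\sqrt{XTN(d+2)}$. By Markov's inequality and a union bound, $|\tau\zeta_t|\le\tau_0$ for all $t<T$ with probability at least $1-1/X$. So with probability at least $1-2/X$ the cost is at most $\kappa^{C(\delta)r}$ and $L(\theta_T)\le X^{-2}$. By Lemmas \ref{L:stability} and \ref{L:align}, we then have $\|f_{\theta_T}-u\|_\mu\le3/X\le\kappa^{-1}\|u\|_\mu$.

For part (ii), take $G=\cO(r)$ and $\xi=(\kappa,0,\dots,0)$. The vector $g\xi/\kappa$ is uniform on $\mathbb S^{r-1}$. A spherical cap of chordal radius $s\le1$ has no more area than a hemisphere of radius $s$, so its measure is at most $s^{r-1}/2$. With $s=(d/\kappa)^{1/3}$, we obtain
\[ I_{\cO(r)}\le s^{r-1}+\Big(\frac d{\kappa s}\Big)^{d/2}\le2\Big(\frac d\kappa\Big)^{(r-1)/3}\le2\kappa^{-(r-1)/6}. \]
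Lemma \ref{L:align} now gives
\begin{equation}\label{E:alignr}
\al_{\cO(r)}(u)+\al_{\cO(r)}(y)\le\kappa^{-r/7}\qquad\text{for }r\ge r_0 .
\end{equation}
With $K=\kappa^{r/30}$, Theorem \ref{T:lower} bounds the probability by $\frac12\kappa^{r/60-r/14}+\frac43\kappa^{-r/7}\le\kappa^{-r/30}$.

In part (iii) the operators are fixed by $\cO(d)$ and the data are $(u,0)$. The same argument applies, using \eqref{E:alignr} with $r=d$. \qed

\subsection{Proof of Proposition \ref{P:lazy}}

Let $T_\infty$ be the integral operator of $\Theta_\infty$ on $L^2(\mu)$, so that $\tr T_\infty=\int\Theta_\infty(x,x)\,\dd\mu$. It commutes with $\cO(d)$. Expanding in its eigenfunctions gives
\[ \langle u,T_\infty u\rangle_\mu=\int_{\cO(d)}\langle g\cdot u,T_\infty(g\cdot u)\rangle_\mu\,\dd g\le\al_{\cO(d)}(u)\,\|u\|_\mu^2\,\tr T_\infty . \]
Let $\|\cdot\|_*$ be the norm of the RKHS. The energy identity for the gradient flow gives $\|f_t\|_*^2\le t\int_0^t\|\dot f_s\|_*^2\,\dd s\le t\|y\|^2/2$. If $\|f_t-u\|_\mu\le\frac12\|u\|_\mu$, then
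\[ \tfrac14\|u\|_\mu^4\le\langle f_t,u\rangle_\mu^2\le\|f_t\|_*^2\,\langle u,T_\infty u\rangle_\mu\le\tfrac t2\,\|y\|^2\,\al_{\cO(d)}(u)\,\|u\|_\mu^2\,\tr T_\infty . \]
By Lemma \ref{L:align} and \eqref{E:alignr}, we get $t\tr T_\infty\ge\kappa^{d/7}/(C\kappa^5)\ge\kappa^{d/30}$. \qed

\subsection{Proof of Proposition \ref{P:direction}}

We work in an orthonormal eigenbasis of $M$. Let $G=\{\pm1\}^d$ be the group of sign changes, which fixes $\cA_M$, and let $\xi=d^{3/2}(1,\dots,1)$. For $g\ne\pm I$ we have $|g\xi\pm\xi|\ge2d^{3/2}$. Hence $I_G\le2^{1-d}+(2\sqrt d)^{-d/2}\le3\cdot2^{-d}$. By Lemma \ref{L:align}, $\al_G(u)+\al_G(y)\le2^{-d/2}$ for $d\ge r_0$. The claim follows from Theorem \ref{T:lower} with $K=2^{d/4}$. \qed

\subsection{Proof of Corollary \ref{C:points}}

Here $Y$ again denotes bounds of the form $X^{Cr}$. Consider the ball $|\theta|\le X^{Cr}$ from Theorem \ref{T:upper}. On this ball, the $\theta$-gradient of the squared residual at a point $x$ is bounded by $Y$ and is $Y$-Lipschitz in $\theta$, uniformly in $x$. The ball has dimension $N(d+2)$, so it has a net of mesh $\tau_0/(4Y)$ with at most $\exp(Y)$ points. We apply Hoeffding's inequality to each coordinate at each point of the net. For $n\ge X^{C'r}$, with probability at least $1-1/X$, the empirical gradient is then within $\tau_0$ of $\nabla L$ on the whole ball.

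On this event, let $e_t$ be the difference of the two gradients if $\theta_t$ lies in the ball, and let $e_t=0$ otherwise. On the event of Theorem \ref{T:upper}, the iterates never leave the ball. They are therefore the iterates of the empirical method, and $L(\theta_T)\le X^{-2}$. \qed

\subsection{Proof of Proposition \ref{P:symbol}}

Let $f$ be the network. On bounded sets of $v=(v_1,\dots,v_N)$, we have $\cA f=O(R^k)$ and $\cB f=O(R^{k-1})$, and a derivative in $v$ costs one more factor $R$. Since $k\ge2$, the boundary term and the terms containing $y$ contribute $O(R^{-1})$ to $R^{-2k}L_R$ and to its gradient. It remains to treat $\frac12\|R^{-k}\cA f\|_\mu^2$. We have
\[ R^{-k}\cA f=\Im\sum_jc_j\,\sigma_R(x,v_j)\,e^{\ii(Rv_j^\top x+b_j)},\qquad\sigma_R(x,v)=\sum_{|\beta|\le k}\ii^{|\beta|}R^{|\beta|-k}a_\beta(x)v^\beta . \]
We expand the square. The terms without oscillation add up to $\frac14\sum_jc_j^2\int|\sigma_R(x,v_j)|^2\dd\mu$, which converges to $\sum_jc_j^2Q_\cA(v_j)$ together with its derivatives.

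The other terms and their derivatives are sums of expressions $R\int a(x)e^{\ii\xi^\top x}\dd\mu$. Here $|\xi|$ is comparable to $R$, and $a$ ranges over a bounded subset of a finite-dimensional subspace of $C^1(\ol\Omega)$. With $\hat\xi=\xi/|\xi|$, integration by parts gives
\[ \ii|\xi|\int a\,e^{\ii\xi^\top x}\,\dd\mu=d\int a\,\hat\xi^\top x\,e^{\ii\xi^\top x}\,\dd\nu-\int\hat\xi^\top\nabla a\,e^{\ii\xi^\top x}\,\dd\mu . \]
The last integral tends to zero by the Riemann--Lebesgue lemma. The Fourier transform of a smooth density on the sphere is $O(|\xi|^{-(d-1)/2})$ \cite[Chapter VIII]{Stein}, so by uniform approximation the first integral on the right also tends to zero. Both limits are uniform in $a$, which completes the proof. \qed

\end{document}
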